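# The Exact Sample Complexity of Policy Gradient for Continuous-Time Robust Markov Decision Processes

Claude

*Autonomous unpublished manuscript*

## Abstract

Veeravalli, Bossens and Nitanda recently analysed a double-loop policy gradient algorithm for continuous-time robust Markov decision processes (RMDPs). Assuming Polyak–Łojasiewicz (PL) conditions for both players and convergence of the adversary's transition kernels, they bound the number of trajectories by $\tilde O(1/\varepsilon)$ for the last-iterate regret and $\tilde O(1/\varepsilon^2)$ for the average regret. We determine both complexities, including their leading constants, without assuming that the kernels converge. Let $V=\sigma_\theta^2/(2\mu_\theta)+\sigma_\xi^2/(2\mu_\xi)$, where the gradient variances and PL coefficients are those near the saddle points. If the Hessian of the cost is uniformly continuous there, then for every $\delta>0$, $(1+\delta)V/\varepsilon+N_0$ trajectories give expected regret $\varepsilon$. The term $N_0$ is independent of $\varepsilon$, and is polynomial in the problem constants when the Hessian is Lipschitz. The average regret over $N$ trajectories is $(1+\delta)V\log(N)/N+O(1/N)$. No algorithm can improve the constant $V$ in either bound. The best earlier leading term that we know for two-sided PL problems is larger by the cube of the condition number. The uncertainty constraint may be active, and the saddle points need not be isolated.

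## 1 Introduction

A policy trained on a misspecified model can perform badly on the real system. RMDPs guard against this by minimising the cost under the worst dynamics in an uncertainty set. When they are solved by policy gradient, most of the effort goes into simulation, so the central question is how many trajectories are needed.

Veeravalli, Bossens and Nitanda [18] extended robust policy gradient to continuous time. Their main result concerns a double-loop algorithm for a cost $J(\theta,\xi)$ with policy parameter $\theta$ and adversary parameter $\xi$. It uses $O(\log^2(1/\varepsilon))$ exact gradients, or $O(\varepsilon^{-1}\log^3(1/\varepsilon))$ trajectories, to reach last-iterate regret $\varepsilon$. Their proof for the average regret uses $\tilde O(\varepsilon^{-2})$ trajectories. Besides PL conditions, the analysis assumes that $\sup_\theta|J(\theta,\xi_{k-1})-J(\theta,\xi_k)|$ decays geometrically along the run. General minimax theory avoids that assumption, but at the price of high powers of the condition number.

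This paper closes the gap between upper and lower bounds:

- **Last-iterate regret.** We show that $(1+\delta)V/\varepsilon+N_0$ trajectories suffice (Theorem 1). The leading term contains no smoothness constant, global PL coefficient or logarithm.
- **Average regret.** We obtain cumulative regret $(1+\delta)V\log N+O(1)$ over $N$ trajectories (Theorem 2).
- **Optimality.** Both constants are optimal, already on a linear-quadratic continuous-time RMDP (Theorem 3).
- **Other costs.** We also obtain superlinear convergence with exact gradients (Corollary 2), and an expected total of $O(1/\varepsilon)$ Euler steps for the undiscretised objective (Corollary 3).

The table compares leading terms when the smoothness constant is $1$, both PL coefficients are $1/\kappa$, and the total variance is $\sigma^2$.

| Result | Constrained adversary | Further hypothesis | Leading term |
|---|---|---|---|
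| Double loop [18] | yes | convergent kernels | $O(\varepsilon^{-1}\log^3(1/\varepsilon))$, constant unspecified |
| Alternating descent-ascent [20] | no | none | $O(\kappa^6\sigma^2/\varepsilon)$ |
| Projected descent-ascent [9] | yes | none | $\tilde O(\kappa^6\sigma^2/\varepsilon)$ |
| Smoothed descent-ascent [16, 21] | no | none | $O(\kappa^4\sigma^2/\varepsilon)$ |
| **Theorem 1** | yes | continuous Hessian | $(1+\delta)\kappa\sigma^2/(2\varepsilon)$ |
| **Theorem 3 (lower bound)** | yes | holds for quadratics | $\kappa\sigma^2/(2\varepsilon)$ |

The two PL conditions together bound the regret by the two players' gradients, with no condition number. We therefore look for a point whose true gradients are no larger than the sampling error of a single batch. The obstacle is that the cost perturbed by this error need not satisfy either PL condition. Near a saddle point, however, the cost is almost convex in the policy. This lets us reverse the two loops, with the policy responding inside and the adversary ascending outside. A comparison of function values then bounds the final gradients by the sampling error, with a factor arbitrarily close to one.

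## 2 Related work

### 2.1 Robust policy gradient and PL minimax problems

Double-loop policy gradient for discrete-time RMDPs was studied in [19]. Kitamura et al. [10] show that gradient dominance of the robust cost can fail without further conditions. We work under PL conditions for both players, as in [18].

Nested gradient methods under a PL condition go back to [12]. Yang, Kiyavash and He [20] introduced the two-sided condition and obtained the noise term $L^5\sigma^2/(\mu_\theta^2\mu_\xi^4\varepsilon)$, where $L$ is the smoothness constant. Kalogiannis et al. [9] treat constraints, and Chen, Yao and Luo [2] treat finite sums. For the smoothed method of [21], Tyurin et al. [16, Table 94] record the noise term $L^3\sigma^2/(\mu_\theta^2\mu_\xi^2\varepsilon)$. The order $1/\varepsilon$ is thus known, and our warm start is a variant of these methods. Our contribution is the correction that attains the optimal constant.

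Those works do not assume a continuous Hessian, and a bound like ours is impossible under their hypotheses alone. With only a Lipschitz gradient and finite variance, Ou and Wang [13, Theorem 3.1] prove that PL minimisation in high dimension needs $\Omega(L\sigma^2/(\mu^2\varepsilon))$ samples.

### 2.2 Efficient stochastic approximation

Sharp constants are classical for averaged stochastic gradient descent at a nondegenerate minimum [14]. There are finite-sample results [5, 6, 11], and central limit theorems for manifolds of minima [4] and for variational inequalities whose solution varies smoothly under perturbation [3]. For strongly convex-concave problems, Zhang et al. [22] bound a weak gap of the empirical saddle point by a quantity of the same shape as $V/N$. Our setting allows a nonconcave adversary, any convex compact uncertainty set and a continuum of saddle points at the same time.

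We borrow several tools. Correcting a preliminary estimate through a local quadratic model is Le Cam's one-step idea [17, Section 5.7]. Regularisation is used to make gradients small in [1]. The median-of-means rule is that of Nemirovski and Yudin, as presented in [8]. Clipping around a robust pilot estimate appears in [13], and the removal of discretisation bias follows Rhee and Glynn [15].

## 3 Preliminaries

### 3.1 General notations

We write $|\cdot|$ for the Euclidean and operator norms, and $\|Y\|_p=(\mathbf E|Y|^p)^{1/p}$ for a random vector $Y$. For a closed convex set $\mathcal Y$, the projection is $\operatorname{proj}_{\mathcal Y}$ and the outward normal cone at $y$ is $N_{\mathcal Y}(y)$. Subscripts $\theta$ and $\xi$ denote the two blocks of a vector.

### 3.2 Continuous-time RMDP formalism

As in [18], the state follows $\dot X_t=f_\xi(t,X_t,U_t)$, or a controlled diffusion, from a random initial state. The control $U_t$ is generated by a policy with parameter $\theta\in\mathbb R^{d_\theta}$. The cost is
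$$J(\theta,\xi)=\mathbf E\Big[\int_0^T r(t,X_t,U_t)\,dt+R(X_T)\Big]\ge0 .$$
The uncertainty set $\Xi\subset\mathbb R^{d_\xi}$ is convex and compact, with diameter $D$. After passing to its affine hull, it contains a ball with centre $\xi_c$ and radius $r_0>0$.

For $z=(\theta,\xi)\in Z=\mathbb R^{d_\theta}\times\Xi$, define
$$\Phi(\theta)=\max_{\xi'\in\Xi}J(\theta,\xi'),\qquad \Psi(\xi)=\inf_{\theta'}J(\theta',\xi),\qquad \Phi^*=\inf\Phi .$$
The robust regret, the duality gap and the adversary's residual are
$$\operatorname{Reg}(\theta)=\Phi(\theta)-\Phi^*,\qquad \Gamma(z)=\Phi(\theta)-\Psi(\xi),\qquad \operatorname{res}(z)=\operatorname{dist}\big(\nabla_\xi J(z),N_\Xi(\xi)\big).$$
Since $\Psi(\xi)\le\Phi^*$, we have $\operatorname{Reg}(\theta)\le\Gamma(z)$. Fix any $\gamma>0$ and let $Z_\gamma=\{z\in Z:\Gamma(z)\le\gamma\}$.

### 3.3 General assumptions

The upper bounds use the dynamics only through the following assumptions.

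**Assumption 1 (Smoothness).** The gradient $\nabla J$ is $L$-Lipschitz on $Z$.

**Assumption 2 (PL conditions).** There are constants $0<\mu\le\mu_\theta,\mu_\xi\le L$ such that, on $Z_\gamma$,
$$|\nabla_\theta J(z)|^2\ge2\mu_\theta\big(J(z)-\Psi(\xi)\big),\qquad \operatorname{res}(z)^2\ge2\mu_\xi\big(\Phi(\theta)-J(z)\big).$$
On all of $Z$, both inequalities hold with coefficient $\mu$.

**Assumption 3 (Trajectory gradients).** A fresh trajectory at $z\in Z$ yields a vector $G(z)$ with mean $\nabla J(z)$ and $\mathbf E|G(z)-\nabla J(z)|^2\le\sigma^2$. On $Z_\gamma$, the corresponding variances of its two blocks are at most $\sigma_\theta^2$ and $\sigma_\xi^2$.

**Assumption 4 (Continuous Hessian).** The cost is $C^2$ on a neighbourhood of $Z$. There is a nondecreasing function $\omega$ with $\omega(0+)=0$ such that
$$|\nabla^2J(z)-\nabla^2J(\bar z)|\le\omega(|z-\bar z|)\qquad\text{for all }\bar z\in Z_\gamma,\ z\in Z .$$

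Assumption 4 is automatic if $J$ is $C^2$ and $Z_\gamma$ is bounded. The smoothness lemma of [18] already takes the dynamics, costs and policy to be $C^2$.

Adding the two PL inequalities gives the certificate
$$\Gamma(z)\le\frac{|\nabla_\theta J(z)|^2}{2\mu_\theta}+\frac{\operatorname{res}(z)^2}{2\mu_\xi}\qquad(z\in Z_\gamma),\tag{1}$$
which holds on all of $Z$ with $\mu$ in both denominators. Accordingly, set
$$|b|_*^2=\frac{|b_\theta|^2}{2\mu_\theta}+\frac{|b_\xi|^2}{2\mu_\xi},\qquad V=\frac{\sigma_\theta^2}{2\mu_\theta}+\frac{\sigma_\xi^2}{2\mu_\xi}>0 .$$

**Remark 1 (Comparison with the hypotheses of [18]).** The modified PL condition in [18] uses the projected gradient mapping. By nonexpansiveness of the projection, its norm is at most $\operatorname{res}(z)$, so our adversary inequality is weaker. It is strictly weaker: $J=1+\xi$ on $[-1,1]$ satisfies ours with coefficient $1/4$, but violates theirs near the worst case $\xi=1$.

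Convergence of the kernels does not follow from the PL conditions. Take $J=1+\theta^2/2+\theta\xi-\xi^2/2$ and $\Xi=[-1,1]$. The step size $1$ is permitted in [18]. With exact inner maximisation and $|\theta_0|\le1$, it gives $\xi_k=\theta_k$ and $\theta_{k+1}=-\theta_k$.

**Conventions.** Dividing costs by $L$ leaves $V/\varepsilon$ unchanged, so in the upper bounds we take $L=1$ and put $\kappa=1/\mu\ge1$. Fix $\delta\in(0,1/10]$ and a starting point $z_0$. Let $\Lambda$ be any upper bound on
$$\kappa,\quad\sigma,\quad1/V,\quad1/\gamma,\quad D,\quad1/r_0,\quad|\nabla J(z_0)|,\quad1/\delta .$$
The letter $C$ denotes a quantity, changing from line to line, that is at most $\Lambda^c$ for an absolute constant $c$.

## 4 Policy gradient with a reversed double loop

The method spends a small share of its trajectories on a warm start $\bar z$. It spends almost all the others on one batch at $\bar z$, and then corrects $\bar z$.

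### 4.1 Gradient estimates

To form $\tilde G_m(z)$, compute five independent averages of $m$ trajectory gradients at $z$. Around each average, take the smallest closed ball containing three of the five. Return the average whose ball is smallest.

**Lemma 1 (Median of means).** $\|\tilde G_m(z)-\nabla J(z)\|_4\le6\sigma/\sqrt m$.

*Proof.* See Appendix A. ∎

### 4.2 The warm start

The warm start is the double loop of [18] with a smaller policy step and an inner loop of fixed length.

> **Algorithm 1 (Warm start).** Put $a=1+1/(16\kappa^2)$ and $I_1=1+\lceil51\kappa\log(8\kappa)\rceil$. Start at $z_0$. For $k=0,1,\dots$, as long as the budget allows a complete iteration, let $m=\lceil a^k\rceil$ and:
> 1. Update $\theta\leftarrow\theta-\tilde G_m(\theta,\xi)_\theta/(4\kappa)$.
> 2. Repeat $I_1$ times: $\xi\leftarrow\operatorname{proj}_\Xi\big(\xi+\tilde G_m(\theta,\xi)_\xi\big)$.

### 4.3 The correction

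The correction takes a point $\bar z=(\bar\theta,\bar\xi)$, an estimate $\hat g$ of $\nabla J(\bar z)$, and parameters $0<\eta\le1/10$ and $0<\tau\le s$. Define
$$\lambda_\theta=\eta\mu_\theta,\quad \lambda_\xi=\eta^2\mu_\xi,\quad \ell=\frac4{\lambda_\theta},\quad \rho_\xi=\frac{4s}{\lambda_\xi},\quad \rho_\theta=\ell\rho_\xi,\quad \rho=\rho_\theta+\rho_\xi,$$
and the sets
$$\mathcal X=\{x:|x|\le\rho_\theta\},\qquad\mathcal Y=\{y:\bar\xi+y\in\Xi,\ |y|\le\rho_\xi\}.$$
With $H=\nabla^2J(\bar z)$, the local model for a displacement $v=(x,y)$ is
$$M(x,y)=\langle\hat g,v\rangle+\tfrac12\langle v,Hv\rangle+\tfrac{\lambda_\theta}2|x|^2-\tfrac{\lambda_\xi}2|y|^2 .$$
The matrix $H$ is unknown. We write $\hat\nabla M(v)$ for $\nabla M(v)$ with the product $Hv$ replaced by an estimate.

> **Algorithm 2 (Reversed double loop).**
>
> *Inner loop*, $\operatorname{Response}(y)$. Start at $x=0$. Repeat $I_2=\lceil\ell\log(40\rho_\theta/\tau)\rceil$ times the update $x\leftarrow\operatorname{proj}_{\mathcal X}\big(x-\tfrac12\hat\nabla_xM(x,y)\big)$. Return $x$.
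>
> *Outer loop.* Start at $y=0$. Repeat at most $K=\lfloor50\ell s^2/(\eta\tau)^2\rfloor+1$ times:
> 1. Compute $y^+=\operatorname{proj}_{\mathcal Y}\big(y+\ell^{-1}\hat\nabla_yM(\operatorname{Response}(y),y)\big)$ and $h=\ell(y^+-y)$.
> 2. Set $y\leftarrow y^+$, and exit if $|h|\le2\tau/5$.
>
> Output $\bar z+(\operatorname{Response}(y),y)$.

Every product requested has $|v|\le\rho$, whatever the estimation errors.

### 4.4 The sample-based correction

Suppose we have a batch of $n$ trajectory gradients at $\bar z$, with average $\bar G$. For a number $Q$ fixed in Lemma 5, run Algorithm 2 with
$$\eta=\frac1{16\Lambda^3},\qquad s=\frac Q{\sqrt n},\qquad \tau=\frac1{Q\sqrt n}.$$

To obtain $\hat g$, compute the pilot $\tilde g=\tilde G_{\lfloor n/5\rfloor}(\bar z)$ from the same batch. Let $\hat g$ be the projection of $\bar G$, in the norm $|\cdot|_*$, onto the ball $\{g:|g-\tilde g|_*\le s/4\}$.

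To estimate products, put $\beta=Q^7$, $m=\lceil n/Q^6\rceil$, $\alpha=\beta\rho/r_0$ and $z_\circ=(\bar\theta,(1-\alpha)\bar\xi+\alpha\xi_c)$. Using fresh trajectories each time, estimate $Hv$ by
$$\beta^{-1}\big(\tilde G_m(z_\circ+\beta v)-\tilde G_m(z_\circ)\big).\tag{2}$$
If $\alpha\le1$, convexity shows that $Z$ contains the ball of radius $\beta\rho$ around $z_\circ$. All simulated dynamics then belong to the uncertainty set.

## 5 Regret analysis

### 5.1 Double-loop analysis

We first bound the robust cost directly, which makes it unnecessary to compare successive kernels.

**Lemma 2 (Upper model of the robust cost).** Let $z=(\theta,\xi)\in Z$ and $g=\nabla_\theta J(z)$. For all $x$,
$$\Phi(\theta+x)\le J(z)+\langle g,x\rangle+2\kappa|x|^2+\kappa\operatorname{res}(z)^2,\tag{3}$$
$$\operatorname{Reg}(\theta+x)\le2\operatorname{Reg}(\theta)+4\kappa|x|^2.\tag{4}$$

*Proof.* Smoothness gives $\operatorname{res}(\theta+x,\xi)\le\operatorname{res}(z)+|x|$. By the adversary's PL condition,
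$$\Phi(\theta+x)-J(\theta+x,\xi)\le\kappa\operatorname{res}(z)^2+\kappa|x|^2.\tag{5}$$
Adding $J(\theta+x,\xi)\le J(z)+\langle g,x\rangle+|x|^2/2$ proves (3). For (4), take $\xi$ to be a worst case for $\theta$, so that $\operatorname{res}(z)=0$. Add (3) at $x$ and at $-x$, and use $\Phi(\theta-x)\ge\Phi^*$. ∎

**Lemma 3 (Descent property).** Let $W(z)=\operatorname{Reg}(\theta)+2\kappa\operatorname{res}(z)^2$. Then $\Gamma\le4\kappa^2W$. If an iteration of Algorithm 1 maps $z$ to $z^+$, and $E$ is the sum of its squared gradient errors, then
$$W(z^+)\le\Big(1-\frac1{8\kappa^2}\Big)W(z)+129\kappa E .$$

*Proof.* Taking $x=-g/(4\kappa)$ in (3) gives
$$|g|^2/(8\kappa)\le\operatorname{Reg}(\theta)+\kappa\operatorname{res}(z)^2.\tag{6}$$
With the global form of (1), this proves $\Gamma\le4\kappa^2W$.

*Policy step.* Let $e_0$ be its error and $x=-(g+e_0)/(4\kappa)$. Then $\langle g,x\rangle+2\kappa|x|^2=(|e_0|^2-|g|^2)/(8\kappa)$. The policy's PL condition gives $|g|^2\ge2(J(z)-\Phi^*)/\kappa$. Hence (3) yields
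$$\operatorname{Reg}(\theta^+)\le\Big(1-\frac1{4\kappa^2}\Big)W(z)+|e_0|^2.\tag{7}$$

*Adversary steps.* Let $\xi_j$ be the $j$th inner iterate, $e_j$ the error of the step producing it, and $\epsilon_j=\Phi(\theta^+)-J(\theta^+,\xi_j)$. By (5) and (6), $\epsilon_0\le W(z)+|e_0|^2$. Lemma 6 in the appendix gives $\epsilon_{j-1}-\epsilon_j\ge\frac14|\xi_j-\xi_{j-1}|^2-|e_j|^2$ and
$$\operatorname{res}(\theta^+,\xi_j)^2\le8|\xi_j-\xi_{j-1}|^2+2|e_j|^2\le32(\epsilon_{j-1}-\epsilon_j)+34|e_j|^2 .$$
The left side is at least $2\epsilon_j/\kappa$, so $\epsilon_j\le(1-\frac1{17\kappa})\epsilon_{j-1}+2|e_j|^2$. Iterating up to $j=I_1-1$ and using the last display at $j=I_1$, we get
$$\operatorname{res}(z^+)^2\le32(8\kappa)^{-3}W(z)+64E .$$
Multiply by $2\kappa$ and add (7). ∎

**Corollary 1 (Warm start).** With a budget of $n>0$ trajectories, Algorithm 1 returns $\bar z$ with $\|\Gamma(\bar z)\|_2\le C/n$.

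*Proof.* Let $w_k=\|W(z_k)\|_2$. By (1), $w_0\le C$. Lemmas 1 and 3 and Minkowski's inequality give $w_{k+1}\le(1-\frac1{8\kappa^2})w_k+Ca^{-k}$. Since $a(1-\frac1{8\kappa^2})\le1-\frac1{16\kappa^2}$, it follows that $w_k\le Ca^{-k}$. The first $k+1$ iterations use at most $Ca^k$ trajectories. If the algorithm stops at $z_k$, then $n\le Ca^k$, so $\|\Gamma(z_k)\|_2\le4\kappa^2w_k\le C/n$. ∎

### 5.2 Analysis of the correction

The next lemma is the main step, and it is deterministic. The initial gap is multiplied by a small factor, while the gradient error enters with a factor close to one.

**Lemma 4 (Correction).** Let $\Delta=\Gamma(\bar z)$ and $b=\hat g-\nabla J(\bar z)$. Suppose that

1. $\Delta+|b|_*^2\le s^2$;
2. $\kappa\rho^2\le\gamma$ and $\omega(\rho)\rho^2\le\tau^2$;
3. every product $Hv$ is estimated with error at most $\zeta=\lambda_\theta\tau/80$.

Then the output $z$ of Algorithm 2 satisfies
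$$\Gamma(z)\le(1+4\eta)|b|_*^2+2\eta\Delta+8\kappa\tau^2/\eta .$$

*Proof.* Note that $\tau\le s\le\rho/400$. In particular $\bar z\in Z_\gamma$. Whenever $|v|\le\rho$ and $\bar z+v\in Z$, Assumption 4 and condition 2 give
$$\begin{aligned}\big|J(\bar z+v)-J(\bar z)-\langle\nabla J(\bar z),v\rangle-\tfrac12\langle v,Hv\rangle\big|&\le\tau^2/2,\\ |\nabla J(\bar z+v)-\nabla J(\bar z)-Hv|&\le\tau.\end{aligned}\tag{8}$$

**Step 1: The model is strongly convex in the policy.** Let $|x|=\rho$. Both $J(\bar\theta+x,\bar\xi)$ and $J(\bar\theta-x,\bar\xi)$ are at least $J(\bar z)-\Delta$. Adding their expansions gives
$$\langle x,H_{\theta\theta}x\rangle\ge-2\Delta-\tau^2\ge-3s^2 .$$
Since $\rho\ge16s/\lambda_\theta$ and $|H|\le1$, the matrix $A=H_{\theta\theta}+\lambda_\theta I$ satisfies $\frac{\lambda_\theta}2I\preceq A\preceq2I$.

Thus $M(\cdot,y)$ has the unique minimiser $x(y)=-A^{-1}(\hat g_\theta+H_{\theta\xi}y)$. Smoothness gives $|\nabla_\theta J(\bar z)|^2\le2\Delta$, so $|\hat g_\theta|\le\sqrt{2\Delta}+\sqrt2|b|_*\le2s$. For $y\in\mathcal Y$ we obtain
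$$|x(y)|\le\frac2{\lambda_\theta}(2s+\rho_\xi)\le\rho_\theta ,$$
and so $x(y)\in\mathcal X$.

Put $\psi(y)=M(x(y),y)$. This is a quadratic function, not necessarily concave. Its gradient is $\nabla_yM(x(y),y)$, and its Hessian has norm at most $2+2/\lambda_\theta\le\ell$.

**Step 2: Completing the squares.** Define
$$p(x)=b_\theta+\lambda_\theta x,\quad q(y)=b_\xi-\lambda_\xi y,\quad P(x)=\frac{|p(x)|^2}{2\mu_\theta},\quad S(y)=\frac{|q(y)|^2}{2\mu_\xi}.$$
Then $P(0)+S(0)=|b|_*^2$, and
$$\langle b,v\rangle+\tfrac{\lambda_\theta}2|x|^2-\tfrac{\lambda_\xi}2|y|^2=\frac{P(x)-P(0)}\eta-\frac{S(y)-S(0)}{\eta^2}.$$
By (8), for $v\in\mathcal X\times\mathcal Y$,
$$\Big|M(v)-J(\bar z+v)+J(\bar z)-\frac{P(x)-P(0)}\eta+\frac{S(y)-S(0)}{\eta^2}\Big|\le\frac{\tau^2}2.\tag{9}$$
Applying (9) at $(0,y)$ and at $(x(0),0)$ gives
$$\psi(y)\le M(0,y)\le\Phi(\bar\theta)-J(\bar z)-\frac{S(y)-S(0)}{\eta^2}+\frac{\tau^2}2,$$
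$$\psi(0)\ge\Psi(\bar\xi)-J(\bar z)-\frac{P(0)}\eta-\frac{\tau^2}2.$$
Hence, for all $y\in\mathcal Y$,
$$\psi(y)-\psi(0)\le\Delta+\frac{P(0)}\eta+\frac{S(0)-S(y)}{\eta^2}+\tau^2\le\frac{2s^2}{\eta^2}.\tag{10}$$

**Step 3: The two loops.** An inner step satisfies
$$|x^+-x(y)|\le(1-\lambda_\theta/4)|x-x(y)|+\zeta/2 .$$
Therefore
$$|\operatorname{Response}(y)-x(y)|\le e^{-I_2/\ell}\rho_\theta+2\zeta/\lambda_\theta\le\tau/20 .$$
The outer loop is thus projected gradient ascent on $\psi$, with gradient errors at most $\tau/20+\zeta\le\tau/10$.

By Lemma 6, a step with $|h|>2\tau/5$ increases $\psi$ by at least $\tau^2/(25\ell)$. By (10) there cannot be $K$ such steps, so the exit test is met. By Lemma 6 again, the last step decreases $\psi$ by at most $\tau^2$ and ends at a point with $\operatorname{dist}(\nabla\psi(y),N_{\mathcal Y}(y))\le9\tau/10$.

From now on, let $v=(x,y)$ be the final displacement and $z=(\theta,\xi)=\bar z+v$. Since $|x-x(y)|\le\tau/20$, we have
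$$|\nabla_xM(v)|\le\tau,\qquad\operatorname{dist}\big(\nabla_yM(v),N_{\mathcal Y}(y)\big)\le\tau,\tag{11}$$
$$\psi(y)\ge\psi(0)-\tau^2,\qquad M(x,y)\le M(0,y)+\tau^2.\tag{12}$$

**Step 4: Bounds on the two squares.** The first part of (12), combined with (10), gives
$$S(y)\le S(0)+\eta P(0)+\eta^2(\Delta+2\tau^2).\tag{13}$$
In particular $S(y)\le2s^2$, so $|q(y)|\le2s$ and $\lambda_\xi|y|\le|q(y)|+|b_\xi|<4s$. Hence $|y|<\rho_\xi$, and $N_{\mathcal Y}(y)=N_\Xi(\xi)$.

The second part of (12), combined with (9), gives
$$P(x)\le P(0)+\eta\big(J(\bar\theta,\xi)-J(\theta,\xi)+2\tau^2\big).$$
Now $J(\bar\theta,\xi)\le\Phi(\bar\theta)=\Delta+\Psi(\bar\xi)\le\Delta+\Phi(\theta)$, while $J(\theta,\xi)\ge\Psi(\xi)$. Therefore
$$P(x)\le P(0)+\eta\big(\Delta+\Gamma(z)+2\tau^2\big).\tag{14}$$

**Step 5: The certificate.** We have $\nabla M(v)=\nabla J(\bar z)+Hv+(p(x),q(y))$. By (8) and (11),
$$|\nabla_\theta J(z)|\le|p(x)|+2\tau,\qquad\operatorname{res}(z)\le|q(y)|+2\tau .$$
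Both right sides are at most $\rho$, because $|p(x)|\le2s+\rho/10$ and $|q(y)|\le2s$. The global form of (1) gives $\Gamma(z)\le\kappa\rho^2\le\gamma$. We may therefore use (1) with the local coefficients. By Young's inequality,
$$\Gamma(z)\le(1+\eta)\big(P(x)+S(y)\big)+5\kappa\tau^2/\eta .$$
Substituting (13) and (14) yields
$$(1-\eta-\eta^2)\,\Gamma(z)\le(1+\eta)^2\big(|b|_*^2+\eta\Delta+2\eta\tau^2\big)+5\kappa\tau^2/\eta .$$
For $\eta\le1/10$ we have $(1+\eta)^2/(1-\eta-\eta^2)\le1+4\eta\le1.4$, and the claim follows. ∎

### 5.3 Oracle-based regret analysis

**Corollary 2 (Superlinear convergence).** Suppose gradients are exact and $\omega(u)=L_2u$. Then regret $\varepsilon$ is reached with $N_1+O\big((d_\theta+d_\xi)\log\log(1/\varepsilon)\big)$ gradient evaluations, where $N_1$ is independent of $\varepsilon$.

*Proof.* Suppose $\Gamma(\bar z)\le s^2$. One gradient at $\bar z$ gives $b=0$. Coordinate differences at a nearby interior point approximate $H$ as accurately as condition 3 requires, using $d_\theta+d_\xi+1$ gradients.

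Take $\eta=s^{1/12}$ and $\tau^2=\eta^2s^2/\kappa=s^{13/6}/\kappa$. Then $\rho\le20\kappa^2s^{3/4}$, so $\omega(\rho)\rho^2=O(s^{9/4})$. For $s$ below some threshold $s_0<1$, Lemma 4 therefore applies and gives $\Gamma(z)\le10s^{25/12}\le(s^{1.02})^2$. By Lemma 3, Algorithm 1 reaches $\Gamma\le s_0^2$ in a number of steps independent of $\varepsilon$. After that, $O(\log\log(1/\varepsilon))$ corrections suffice. ∎

### 5.4 Sample-based regret analysis

**Lemma 5 (Sample-based correction).** There is $Q\le C$, depending only on $\Lambda$, with the following property. Let $n_0$ be the least integer such that
$$n_0\ge Q^{18}\qquad\text{and}\qquad\omega(Q^9/\sqrt{n_0})\le Q^{-5}.$$
Let $n\ge n_0$, and let $\bar z$ be random with $\|\Gamma(\bar z)\|_2\le\Lambda/n$. Given $\bar z$, let the batch consist of $n$ independent trajectory gradients at $\bar z$. Then the correction of Section 4.4 uses at most $\delta^2n$ further trajectories, and its output satisfies
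$$\mathbf E\operatorname{Reg}(\theta)\le(1+\delta)V/n .$$

*Proof.* The quantities $C$ below do not depend on $Q$ or $n$. We take $Q$ to be a sufficiently large fixed power of $\Lambda$.

*Parameters and cost.* We have $\rho\le CQ/\sqrt n$ and $\zeta\ge1/(CQ\sqrt n)$. It follows that
$$\alpha\le C/Q\le1,\qquad \kappa\rho^2\le\gamma,\qquad \beta\rho(1+D/r_0)\le Q^9/\sqrt n .$$
Also $\omega(\rho)\rho^2\le CQ^{-3}/n\le\tau^2$, so condition 2 of Lemma 4 holds.

Since $K\le CQ^4$ and $I_2\le CQ$, at most $CQ^5$ products are requested. Each uses $10m\le20n/Q^6$ trajectories. The total is at most $Cn/Q\le\delta^2n$.

*Products.* The segment from $z_\circ$ to $z_\circ+\beta v$ lies within $\beta\rho(1+D/r_0)$ of $\bar z$. If $\bar z\in Z_\gamma$, the version of (2) with exact gradients therefore differs from $Hv$ by at most $Q^{-5}\rho\le\zeta/2$.

Conditionally on the past, Lemma 1 bounds the $L^4$ norm of the sampling error in (2) by
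$$\frac{12\sigma}{\beta\sqrt m}\le\frac{12\sigma}{Q^4\sqrt n}.$$
By Markov's inequality, this error exceeds $\zeta/2$ with probability at most $CQ^{-12}$.

*The good event.* Put $\Delta=\Gamma(\bar z)$. Let $\mathcal E$ be the event on which $\Delta\le s^2/2$, the pilot satisfies $|\tilde g-\nabla J(\bar z)|_*\le s/4$, and every sampling error in (2) is at most $\zeta/2$. By Markov's inequality and Lemma 1, each of the first two requirements fails with probability at most $CQ^{-4}$. By a union bound, the third fails with probability at most $CQ^{-7}$. Thus $\mathbb P(\mathcal E^c)\le CQ^{-4}$.

On $\mathcal E$, we have $\bar z\in Z_\gamma$, and the ball defining $\hat g$ contains $\nabla J(\bar z)$. Hence
$$|b|_*\le\min\big\{s/2,\ |\bar G-\nabla J(\bar z)|_*\big\},$$
and all conditions of Lemma 4 hold. Assumption 3 gives
$$\mathbf E\big[\mathbf 1_{\bar z\in Z_\gamma}|\bar G-\nabla J(\bar z)|_*^2\big]\le V/n .$$
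Consequently,
$$n\,\mathbf E[\operatorname{Reg}(\theta)\mathbf 1_{\mathcal E}]\le(1+4\eta)V+2\eta\Lambda+CQ^{-2}.$$

*The bad event.* We always have $|\theta-\bar\theta|\le\rho$. By (4) and the Cauchy–Schwarz inequality,
$$\mathbf E[\operatorname{Reg}(\theta)\mathbf 1_{\mathcal E^c}]\le2\|\Delta\|_2\,\mathbb P(\mathcal E^c)^{1/2}+4\kappa\rho^2\,\mathbb P(\mathcal E^c)\le\frac{C}{Q^2n}.$$

Our choice of $\eta$ gives $4\eta\le\delta/4$ and $2\eta\Lambda\le\delta V/8$. Taking $Q$ so that the terms $CQ^{-2}$ sum to at most $\delta V/2$ completes the proof. ∎

**Theorem 1 (Sample-based last-iterate regret).** Let Assumptions 1–4 hold and let $\delta\in(0,1/10]$. There is $N_0$, depending only on $\Lambda$ and $\omega$, such that for every $\varepsilon>0$, Algorithm 1 followed by the sample-based correction returns $\hat\theta$ with
$$\mathbf E\,\Phi(\hat\theta)-\Phi^*\le\varepsilon$$
using at most
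$$\frac{1+\delta}{\varepsilon}\Big(\frac{\sigma_\theta^2}{2\mu_\theta}+\frac{\sigma_\xi^2}{2\mu_\xi}\Big)+N_0$$
trajectories. If $\omega(u)=L_2u$, then $N_0\le(1+L_2^2)\Lambda^c$ for an absolute constant $c$.

*Proof.* Run Algorithm 1 with budget $\delta n$. Corollary 1 gives $\|\Gamma(\bar z)\|_2\le C/n$. Apply Lemma 5 with $\Lambda$ replaced by the larger of $\Lambda$ and this $C$, and with
$$n=\max\{n_0,\lceil(1+\delta)V/\varepsilon\rceil\}.$$
The expected regret is at most $\varepsilon$. The number of trajectories is at most
$$(1+\delta+\delta^2)n\le(1+4\delta)V/\varepsilon+2(n_0+1).$$
Replace $\delta$ by $\delta/4$. Finally, if $\omega(u)=L_2u$, then $n_0\le\lceil Q^{18}+L_2^2Q^{28}\rceil$. ∎

### 5.5 A sample-based analysis of the average regret

Let $\hat\theta_k$ be the policy that the algorithm recommends after $k$ trajectories. We average over trajectories, so that iterations using no data cannot lower the average. To keep the constant $V$, successive corrections share most of their batch.

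**Theorem 2 (Average regret).** Let Assumptions 1–4 hold and let $\delta\in(0,1/10]$. There are an algorithm and a constant $C_1$, both independent of $N$, such that for all $N\ge1$,
$$\frac1N\sum_{k=1}^N\mathbf E\operatorname{Reg}(\hat\theta_k)\le\frac{(1+\delta)V\log N+C_1}N .$$

*Proof.* Put $n_i=\lceil(1+\delta)^i\rceil$ and $B=\lceil\delta^{-2}\rceil$. Run rounds $i=i_0,i_0+1,\dots$, where $i_0$ is a large multiple of $B$. Round $i$ is as follows.

1. If $B$ divides $i$, discard the batch and compute a new $\bar z$ by Algorithm 1 with budget $n_i$.
2. Enlarge the batch at $\bar z$ to size $n_i$.
3. Apply the sample-based correction to $\bar z$, and recommend its output $\theta^{(i)}$ until the next round ends.

Recommend $\theta_0$ until the first round ends.

By Corollary 1, every round has $\|\Gamma(\bar z)\|_2\le2C(1+\delta)^B/n_i$. Enlarge $\Lambda$ accordingly in Lemma 5, and choose $i_0$ with $n_{i_0}\ge\max\{n_0,B\}$. Then $\mathbf E\operatorname{Reg}(\theta^{(i)})\le(1+\delta)V/n_i$ for all $i\ge i_0$.

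If $B$ does not divide $i+1$, round $i+1$ uses at most
$$n_{i+1}-n_i+\delta^2n_{i+1}\le(\delta+3\delta^2)n_i$$
trajectories. Otherwise it uses at most $3n_i$. Only rounds with $i\le\log N/\log(1+\delta)$ can finish within $N$ trajectories. The expected cumulative regret is therefore at most
$$C_1+(1+\delta)V\,\frac{\log N}{\log(1+\delta)}\Big(\delta+3\delta^2+\frac3B\Big)\le C_1+(1+10\delta)V\log N ,$$
where we used $\log(1+\delta)\ge\delta/(1+\delta)$. Replace $\delta$ by $\delta/10$. ∎

### 5.6 Matching lower bounds

The lower bounds allow the algorithm to observe entire trajectories and to know everything except the mean of the initial state. Here we do not normalise $L$.

**Theorem 3 (Optimality of the constant).** Let $\mu_\theta,\mu_\xi,\sigma_\theta,\sigma_\xi>0$, and put $c_0=\mu_\theta\sigma_\xi/\sigma_\theta$ and $k_0=4\pi^2\sigma_\xi^2/\mu_\xi^2$. There is a family of continuous-time RMDPs satisfying Assumptions 1–4 with these constants on all of $Z$, with $L=\max\{\mu_\theta,\mu_\xi\}+c_0$ and $\omega=0$. There is also a prior on this family under which every algorithm satisfies, for all $k$ and $N$,
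$$\mathbf E\operatorname{Reg}(\hat\theta_k)\ge\frac V{k+k_0},\qquad\sum_{k=1}^N\mathbf E\operatorname{Reg}(\hat\theta_k)\ge V\log\frac N{1+k_0}.$$
In particular, expected regret $\varepsilon$ on every member of the family requires at least $V/\varepsilon-k_0$ trajectories.

*Proof.* Take $T=1$, $\Xi=[-1,1]$ and the policy $U_t=\theta\in\mathbb R$. The state is two-dimensional, with
$$\dot X_t^1=U_t,\qquad\dot X_t^2=\xi,\qquad X_0=(Y,0),\qquad Y\sim\mathcal N(-w,\nu),\qquad\nu=\sigma_\theta^2/\mu_\theta^2 .$$
The parameter $w$ lies in $[-w_0,w_0]$, where $w_0=\mu_\xi/(2c_0)$. There is no running cost. The terminal cost is
$$R(X)=\tfrac{\mu_\theta}2(X^1)^2+c_0X^1X^2-\tfrac{\mu_\xi}2(X^2)^2+R_0 ,$$
where the constant $R_0$ makes $R$ nonnegative on reachable states. Up to an additive constant,
$$J(\theta,\xi)=\tfrac{\mu_\theta}2(\theta-w)^2+c_0(\theta-w)\xi-\tfrac{\mu_\xi}2\xi^2 .$$
This quadratic is $\mu_\theta$-strongly convex in $\theta$ and $\mu_\xi$-strongly concave in $\xi$, so Assumptions 1, 2 and 4 hold. The pathwise gradient
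$$G=\big(\mu_\theta(Y+\theta)+c_0\xi,\ c_0(Y+\theta)-\mu_\xi\xi\big)$$
is unbiased, with block variances $\sigma_\theta^2$ and $\sigma_\xi^2$.

The regret is $\phi(\theta-w)$, where
$$\phi(u)=\tfrac{\mu_\theta}2u^2+\max_{|\xi|\le1}\big(c_0u\xi-\tfrac{\mu_\xi}2\xi^2\big).$$
This function is even and increasing in $|u|$. For $|u|\le2w_0$ it equals $\frac12(\mu_\theta+c_0^2/\mu_\xi)u^2=Vu^2/\nu$. If $\hat w$ is the projection of $\hat\theta_k$ onto $[-w_0,w_0]$, then
$$\operatorname{Reg}(\hat\theta_k)\ge V(\hat w-w)^2/\nu .$$

Given the algorithm's internal randomness, $\hat w$ is a function of $k$ independent copies of $Y$. Give $w$ the density $w_0^{-1}\cos^2(\pi w/(2w_0))$, which vanishes at the endpoints and has Fisher information $\pi^2/w_0^2$. For such a prior, the van Trees inequality [7] bounds the mean squared error of any estimator from below by the reciprocal of the sum of the data and prior informations. Thus
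$$\mathbf E(\hat w-w)^2\ge\frac1{k/\nu+\pi^2/w_0^2}=\frac\nu{k+k_0}.$$
This proves the first bound. The prior does not depend on $k$, so summing proves the second. ∎

### 5.7 Discretisation analysis

Assumption 3 concerns exact trajectories, while a simulator uses a time step. Controlling a first-order bias with a fixed step would call for a step of order $\sqrt\varepsilon$, and hence order $\varepsilon^{-3/2}$ Euler steps in total. Randomising the step [15] avoids this.

Consider ODE dynamics and a deterministic policy. Let $G$ be the exact pathwise gradient. Let $G_j$ be its Euler approximation with step $2^{-j}\Delta t$ from the same initial state, where $T/\Delta t$ is an integer.

**Corollary 3 (Total simulation cost).** In addition to Assumptions 1–4, suppose the first-order bound $|G_j-G|\le C_E2^{-j}\Delta t$ holds uniformly. Then Theorems 1 and 2 hold for the undiscretised objective, with $V$ increased by at most $14\kappa C_E^2(\Delta t)^2$ and each trajectory replaced by $7T/\Delta t$ Euler steps in expectation. For fixed $\Delta t$, expected regret $\varepsilon$ therefore costs $O(1/\varepsilon)$ Euler steps in expectation.

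*Proof.* Draw $j\ge1$ with probability $\pi_j=2\cdot3^{-j}$, and use $G_0+(G_j-G_{j-1})/\pi_j$ in place of $G$. Given the initial state, its mean telescopes to $G$, and its variance is at most
$$\sum_{j\ge1}\pi_j^{-1}\big(3C_E2^{-j}\Delta t\big)^2\le14C_E^2(\Delta t)^2 .$$
So Assumption 3 holds with each variance increased by this amount. The expected number of steps is $(T/\Delta t)\big(1+\sum_j\pi_j(2^j+2^{j-1})\big)=7T/\Delta t$. ∎

## 6 Limitations

The results are sharp in the leading term only. The polynomial bounding $N_0$ has a large degree, which we have not optimised, so earlier bounds can be better at moderate accuracy. The constant $C_1$ grows exponentially in $1/\delta$. Corollary 2 counts gradient evaluations, and its work on the local model is polynomial in $1/\varepsilon$. Theorem 3 proves optimality when $L\ge\max\{\mu_\theta,\mu_\xi\}+\mu_\theta\sigma_\xi/\sigma_\theta$.

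We assume a positive global PL coefficient, although it affects only the lower-order terms. The analysis in [18] allows the coefficients to vanish at some iterations, and it states its sample-based bounds in probability, whereas ours are in expectation. Our policy parameter is unconstrained, and the algorithm needs bounds on the problem constants. The average regret refers to the recommended policies. We report no experiments.

## 7 Conclusion

For continuous-time RMDPs with PL conditions and a continuous Hessian, the optimal last-iterate regret after $N$ trajectories is asymptotic to $V/N$, and the optimal average regret to $V\log(N)/N$. Neither result requires the transition kernels to converge. The constant $V$ is the sum of what each player would pay for its own gradient noise in isolation, so the coupling between policy and adversary adds nothing to the leading term. Reducing $N_0$ and allowing constraints on the policy remain open.

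## References

[1] Z. Allen-Zhu. How to make the gradients small stochastically: even faster convex and nonconvex SGD. NeurIPS, 2018.

[2] L. Chen, B. Yao and L. Luo. Faster stochastic algorithms for minimax optimization under Polyak–Łojasiewicz conditions. arXiv:2307.15868.

[3] D. Davis, D. Drusvyatskiy and L. Jiang. Asymptotic normality and optimality in nonsmooth stochastic approximation. arXiv:2301.06632.

[4] S. Dereich and S. Kassing. Central limit theorems for stochastic gradient descent with averaging for stable manifolds. Electronic Journal of Probability 28, 2023.

[5] R. Frostig, R. Ge, S. Kakade and A. Sidford. Competing with the empirical risk minimizer in a single pass. COLT, 2015.

[6] S. Gadat and F. Panloup. Optimal non-asymptotic bound of the Ruppert–Polyak averaging without strong convexity. arXiv:1709.03342.

[7] R. Gill and B. Levit. Applications of the van Trees inequality: a Bayesian Cramér–Rao bound. Bernoulli 1, 1995.

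[8] D. Hsu and S. Sabato. Loss minimization and parameter estimation with heavy tails. JMLR 17, 2016.

[9] F. Kalogiannis, E.-V. Vlatakis-Gkaragkounis, I. Gemp and G. Piliouras. Solving zero-sum convex Markov games. arXiv:2506.16120.

[10] T. Kitamura, A. Ghosh, A. Ayoub, T. D. Chu and C. Szepesvári. Revisiting subgradient dominance in robust MDPs: counterexamples, hardness, and sufficient conditions. arXiv:2604.21177.

[11] C. J. Li, W. Mou, M. Wainwright and M. Jordan. ROOT-SGD: sharp nonasymptotics and asymptotic efficiency in a single algorithm. COLT, 2022.

[12] M. Nouiehed, M. Sanjabi, T. Huang, J. Lee and M. Razaviyayn. Solving a class of non-convex min-max games using iterative first order methods. NeurIPS, 2019.

[13] W. Ou and X. Wang. Tight heavy-tailed complexity bounds for optimizing Polyak–Łojasiewicz objectives. arXiv:2609.03990.

[14] B. Polyak and A. Juditsky. Acceleration of stochastic approximation by averaging. SIAM Journal on Control and Optimization 30, 1992.

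[15] C.-H. Rhee and P. Glynn. Unbiased estimation with square root convergence for SDE models. Operations Research 63, 2015.

[16] A. Tyurin, Q. Pham, V. Khrulkov and I. Oseledets. LongTails: automated research in optimization. arXiv:2611.13872.

[17] A. van der Vaart. Asymptotic Statistics. Cambridge University Press, 1998.

[18] T. Veeravalli, D. M. Bossens and A. Nitanda. Policy gradient for continuous-time robust Markov decision processes. arXiv:2606.04335.

[19] Q. Wang, C. P. Ho and M. Petrik. Policy gradient in robust MDPs with global convergence guarantee. ICML, 2023.

[20] J. Yang, N. Kiyavash and N. He. Global convergence and variance-reduced optimization for a class of nonconvex-nonconcave minimax problems. arXiv:2002.09621.

[21] J. Yang, A. Orvieto, A. Lucchi and N. He. Faster single-loop algorithms for minimax optimization without strong concavity. AISTATS, 2022.

[22] J. Zhang, M. Hong, M. Wang and S. Zhang. Generalization bounds for stochastic saddle point problems. AISTATS, 2021.

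## Appendix A. Supporting lemmata

**Lemma 6 (Inexact projected ascent).** Let $\varphi$ have an $\ell$-Lipschitz gradient on a closed convex set $\mathcal Y$. For $y\in\mathcal Y$ and any vector $e$, put $y^+=\operatorname{proj}_{\mathcal Y}\big(y+(\nabla\varphi(y)+e)/\ell\big)$ and $h=\ell(y^+-y)$. Then
$$\varphi(y^+)-\varphi(y)\ge\frac{|h|}\ell\Big(\frac{|h|}2-|e|\Big),\qquad\operatorname{dist}\big(\nabla\varphi(y^+),N_{\mathcal Y}(y^+)\big)\le2|h|+|e| .$$

*Proof.* The vector $\nabla\varphi(y)+e-h$ belongs to $N_{\mathcal Y}(y^+)$. Its distance from $\nabla\varphi(y^+)$ is at most $2|h|+|e|$, which is the second claim. Its inner product with $y-y^+$ is nonpositive, so $\langle\nabla\varphi(y),h\rangle\ge|h|^2-|e||h|$. Substituting this into
$$\varphi(y^+)-\varphi(y)\ge\frac{\langle\nabla\varphi(y),h\rangle}\ell-\frac{|h|^2}{2\ell}$$
gives the first claim. ∎

**Proof of Lemma 1.** Let $u$ be the third smallest of the five distances from the averages to $\nabla J(z)$. The three closest averages are within $2u$ of one another, so the selected ball has radius at most $2u$. It contains three of the five averages, and hence one of the three closest. Therefore $|\tilde G_m(z)-\nabla J(z)|\le3u$.

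Put $\nu=\sigma^2/m$. If $u^2>t$, at least three averages have squared error above $t$. Independence and Markov's inequality give $\mathbb P(u^2>t)\le10(\nu/t)^3$. Thus
$$\mathbf Eu^4\le(2\nu)^2+\int_{2\nu}^\infty2t\cdot10(\nu/t)^3\,dt=14\nu^2 .$$
Since $3\cdot14^{1/4}<6$, the lemma follows. ∎
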